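\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)},leftmargin=*}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title[Discrete rebalancing can beat the HJB benchmark]{Discrete rebalancing can beat the HJB benchmark: the exact first-order gap in constrained multi-period portfolio optimization}
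\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of the Hamilton--Jacobi--Bellman (HJB) equation is used as a lower bound when neural networks are trained on multi-period portfolio problems. We ask whether it is one. We work in the Black--Scholes model with quadratic loss, with the portfolio proportions restricted to a compact convex set $D$ containing the origin. We prove that the HJB value is a lower bound in every market if and only if $D$ is a coordinate simplex. For every other $D$, there are problems in which an investor who rebalances $K$ times does strictly better than one who trades continuously, for all large $K$. This follows from an exact formula for the term of order $1/K$ in the difference of the two values, which we establish without assuming any smoothness of $D$ or of the value function. We also show that one scalar parabolic equation yields a policy within $o(1/K)$ of the discrete optimum. The reversal occurs, for suitable horizons and wealth levels, in all three Black--Scholes markets on which Lim, Neufeld, Sabanis and Zhang test the algorithm e-TH$\varepsilon$O POULA.
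\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Multi-period portfolio problems with position limits rarely have closed-form solutions, and they are now often solved by training neural networks. To judge a trained policy, one needs a reference value. Tsang and Wong \cite{TW} use the value of the corresponding continuous-time problem, computed from its HJB equation. Lim, Neufeld, Sabanis and Zhang \cite{LNSZ} adopt this benchmark to compare their Langevin algorithm e-TH$\varepsilon$O POULA with other optimizers. Following \cite{TW}, they state in \cite[Section 3.1]{LNSZ} that the continuous-time values lie below the discrete-time ones.

After a normalization, the problem in question is
\begin{equation}\label{eq:discrete}
V_K:=\inf_{w_0,\dots,w_{K-1}\in D}\E[(1-X_K)^2],\qquad X_{k+1}=X_k\big(1+\ip{w_k}{R^{(k)}}\big),\quad X_0=x_0.
\end{equation}
Here $R^{(k)}$ is the vector of returns over the $k$-th of $K$ equal periods in $[0,T]$, and $w_k$ is the vector of proportions of wealth invested in the risky assets. We write $v(T,x_0)$ for the value when trading is continuous.

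The inequality $v(T,x_0)\le V_K$ looks evident, because an investor who may trade at all times can imitate one who trades $K$ times. However, proportions move with prices between trading dates and may leave $D$, so the imitation need not be admissible. The discrete investor reacts late to the market, but is also checked against the constraint less often. Existing expansions for discrete rebalancing \cite{BKL,ELM,Rogers} describe only the first effect. General error bounds for discretized control problems \cite{JPR,Krylov} have order at most $1/4$ and cannot weigh the two effects against each other.

In this paper, we show that both effects have order $1/K$ and we compute them. More precisely, Theorem \ref{thm:expansion} gives
\[
V_K=v(T,x_0)+\Gamma\,T/K+o(1/K),
\]
where $\Gamma$ is an explicit functional of the HJB solution. Theorem \ref{thm:classification} then determines all compact convex sets $D\ni0$ for which the benchmark is a lower bound in every market. They are the sets which forbid short sales and borrowing, possibly exclude some assets, and impose nothing else. Among the boxes $[0,u]^p$ with $u>0$, only the interval $[0,1]$ qualifies.

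The following notation is used throughout. The Euclidean scalar product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$. For a positive definite matrix $A$, we set $|w|_A^2:=\ip{w}{Aw}$. The standard basis of $\R^p$ is $\mathbf e_1,\dots,\mathbf e_p$, and $\one:=\sum_i\mathbf e_i$. The positive and negative parts of $b\in\R$ are $b_+$ and $b_-$. The letters $c,C$ denote positive constants which may change from line to line and depend only on the market, $D$ and $T$. We write $f\asymp f'$ if $cf'\le f\le Cf'$.

\section{The first-order gap: Setting and definition}
\subsection{Setting}
Let $B$ be a $p$-dimensional Brownian motion with completed filtration $(\mathcal F_t)_{t\ge0}$. A market consists of a volatility matrix $\Sigma\in\R^{p\times p}$ and a market price of risk $\tl\in\R^p$. Set $\mu:=\Sigma\tl$ and $A:=\Sigma\Sigma^\top$. The discounted returns over $[0,t]$ are
\[
R_t^i:=\exp\big((\mu_i-A_{ii}/2)t+(\Sigma B_t)_i\big)-1,\qquad i=1,\dots,p.
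\]
Let $\Delta:=T/K$, and let $R^{(k)}$ be the copy of $R_\Delta$ driven by the increments of $B$ on $[k\Delta,(k+1)\Delta]$. In \eqref{eq:discrete}, $w_k$ is $\mathcal F_{k\Delta}$-measurable. By dynamic programming, restricting to functions of $X_k$ gives the same value.

Problem \eqref{eq:discrete} is the Black--Scholes problem of \cite[Section 3.1]{LNSZ}. There, one minimizes $\E[(W_K-\gamma/2)^2]$ for a wealth process $W$ with one-period risk-free return $R_f$. The substitution $X_k:=2R_f^{K-k}W_k/\gamma$ gives \eqref{eq:discrete} and divides all values by $\gamma^2/4$.

For a remaining time $\tau\in[0,T]$ and $x\in(0,1)$, the benchmark is
\begin{equation}\label{eq:continuous}
v(\tau,x):=\inf_w\E[(1-X_\tau)^2],\qquad \rmd X_t=X_t\ip{w_t}{\mu\,\rmd t+\Sigma\,\rmd B_t},\quad X_0=x,
\end{equation}
where $w$ ranges over the progressively measurable $D$-valued processes.

\subsection{The coefficient \texorpdfstring{$\Gamma$}{Gamma}}
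For a level of risk aversion $q>0$, consider the static problem
\[
g(q):=\max_{w\in D}\Big\{\ip{\mu}{w}-\frac q2|w|_A^2\Big\}.
\]
Denote its maximizer by $\pi(q)$, and define
\[
a(q):=|\pi(q)|_A^2,\qquad n(q):=\mu-qA\pi(q),\qquad M(w):=\diag(w)-ww^\top.
\]
The vector $n(q)$ contains the shadow prices of the constraint. The matrix $M(w)$ describes how the proportions $w$ move with prices. The function $g$ is twice differentiable almost everywhere, and we set $g'':=0$ at the remaining points. For $z\in\R$, let
\begin{equation}\label{eq:phi}
\varphi(q,z):=\frac12g''a\,z^2+z\ip{A\pi}{MA\pi}-\ip{n}{Mn}+\frac q2\tr\big((AM)^2\big),
\end{equation}
where $g'',a,\pi,n$ are evaluated at $q$ and $M=M(\pi(q))$.

Proposition \ref{prop:reg} shows that the following functions are well defined on $[0,T]\times(0,1)$:
\begin{equation}\label{eq:qzy}
q(\tau,x):=-\frac{xv_{xx}}{v_x},\qquad z:=x\,q_x,\qquad y:=x\,\pi(q),\qquad \Phi:=-xv_x\,\varphi(q,z).
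\end{equation}
It also shows that $\Phi$ is bounded and that the optimal wealth in \eqref{eq:continuous} solves
\begin{equation}\label{eq:optimal}
\rmd X_t^*=\ip{y(T-t,X_t^*)}{\mu\,\rmd t+\Sigma\,\rmd B_t},\qquad X_0^*=x_0.
\end{equation}
We define
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac12\,\E\int_0^T\Phi(T-t,X_t^*)\,\rmd t.
\end{equation}

\begin{remark}
The first and last terms of \eqref{eq:phi} are non-negative. They are the costs of an outdated target and of the random motion of the proportions. The second term is the covariation between this motion and risk aversion. For a long-only portfolio without borrowing, the third term is minus the variance of the shadow prices under the portfolio weights, with cash assigned the price zero.

On an open interval where $n=0$, one has $g''=a/q$, and the four terms combine into the squared Frobenius norm
\[
\varphi(q,z)=\frac q2\Big\|\Sigma^\top\Big(M+\frac zq\pi\pi^\top\Big)\Sigma\Big\|_F^2.
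\]
Hence a gain can only come from a binding constraint.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{One risky asset}
Let $p=1$, $D=[0,1/2]$ and $\mu>0$. With continuous trading, $\E[X_T]\le x_0e^{\mu T/2}$. With $w_k\equiv1/2$, one obtains the larger mean
\[
\E[X_K]=x_0e^{\mu T/2}\cosh^K(\mu\Delta/2).
\]
Choose $x_0$ so that this equals one, and let the volatility tend to zero with $\mu$ and $K$ fixed. Then $V_K\to0$, while $v(T,x_0)\ge(1-\cosh^{-K}(\mu\Delta/2))^2$ by Jensen's inequality. Thus the benchmark can exceed $V_K$ by an arbitrarily large factor.

\subsection{The three markets of \texorpdfstring{\cite{LNSZ}}{Lim et al.}}\label{sub:markets}
The reversal does not require extreme parameters. In the markets of \cite[Table 1]{LNSZ}, one has $D=[0,u]^p$ and $A=\alpha_0I_p+\alpha_1\one\one^\top$, and the entries of $\mu$ take two values. These data are listed in Table \ref{tab:markets}.

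Let $\pi$ equal $u$ on the last $j$ assets and zero on the others, with $j$ and $q_0$ as in the table. The entries of $\mu-q_0A\pi$ are strictly positive on those $j$ assets and strictly negative elsewhere. Hence $\pi(q)=\pi$ and $g''(q)=0$ for $q$ near $q_0$. With $L:=ju$ and $b:=u(\alpha_0+j\alpha_1)$,
\[
\ip{A\pi}{MA\pi}=-b^2L(L-1),\qquad \tr\big((AM)^2\big)=b^2(L-1)^2+(j-1)u^2\alpha_0^2.
\]

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\hline
$p$ & $5$ & $50$ & $100$\\ \hline
$u$ & $1.5$ & $1.5$ & $0.5$\\
$\alpha_0$ & $0.0196$ & $0.021025$ & $0.02175625$\\
$\alpha_1$ & $0.0033$ & $0.0027$ & $0.0013625$\\
$\mu_i$, $i\le p/2$ & $0.022$ & $0.00895$ & $0.008975$\\
$\mu_i$, $i>p/2$ & $0.036$ & $0.01475$ & $0.014875$\\ \hline
$j$ & $5$ & $25$ & $50$\\
$q_0$ & $0.4$ & $0.1$ & $0.3$\\ \hline
second term of \eqref{eq:phi} & $-0.0800$ & $-2.6548$ & $-0.4726$\\
third term & $0.0034$ & $0.0030$ & $0.0012$\\
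fourth term & $0.0255$ & $1.1757$ & $0.1754$\\
$\varphi$ & $-0.051$ & $-1.476$ & $-0.296$\\ \hline
\end{tabular}
\medskip
\caption{The markets of \cite{LNSZ} and the rounded values of \eqref{eq:phi} at $(q_0,q_0(1+q_0))$.}
\label{tab:markets}
\end{table}

In each market, $\varphi$ is negative near $(q_0,q_0(1+q_0))$. Let $x_0=q_0/(1+q_0)$. By Corollary \ref{cor:sign}, for every sufficiently small $T$ one has $V_K<v(T,x_0)$ for all large $K$.

In the smallest market, the reversal can also be verified at the period length used in \cite{LNSZ}. The next statement describes the last period of that experiment.

\begin{proposition}\label{prop:explicit}
In the market with $p=5$, let $T=\Delta=1/40$ and $x_0=1/5$. Then $V_1<v(T,x_0)-10^{-6}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:examples}. \end{proof}

\subsection{Wide boxes}
In every market, the advantage of the discrete investor can be kept bounded away from zero as $K\to\infty$ by letting $D$ grow.

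\begin{proposition}\label{prop:wide}
Let $\Sigma$ be invertible, $\tl\ne0$, $x_0\in(0,1)$ and $D=[-L,L]^p$. Then
\[
\limsup_{K\to\infty}\,\limsup_{L\to\infty}\,\big(V_K-v(T,x_0)\big)<0.
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:examples}. \end{proof}

\section{First-order expansion and validity of the benchmark}\label{sec:main}
\subsection{Assumptions}
The first assumption says that no asset is redundant and that cash alone does not reach the target.
\begin{assumption}\label{asm:market}
The matrix $\Sigma$ is invertible, $T>0$, and $x_0\in(0,1)$.
\end{assumption}
The second says that holding cash is allowed and that some admissible portfolio earns more on average.
\begin{assumption}\label{asm:D}
The set $D$ is compact and convex, $0\in D$, and $m:=\max_{w\in D}\ip{\mu}{w}>0$.
\end{assumption}
Both hold in the Black--Scholes experiments of \cite[Section 3.1]{LNSZ}. The set $D$ may have corners, curved faces or empty interior.

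\subsection{Main results}
Let $J_K$ be the loss in \eqref{eq:discrete} of the policy
\begin{equation}\label{eq:sampled}
w_k:=\pi\big(q(T-k\Delta,X_k)\big)\ \text{ if }X_k\in(0,1),\qquad w_k:=0\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{thm:expansion}
Let Assumptions \ref{asm:market} and \ref{asm:D} hold, and let $\Gamma$ be given by \eqref{eq:Gamma}. Then, as $K\to\infty$,
\[
V_K=v(T,x_0)+\Gamma\Delta+o(\Delta),\qquad J_K=V_K+o(\Delta).
\]
\end{theorem}

The function $q$ in \eqref{eq:sampled} solves the parabolic equation \eqref{eq:qpde}, which has one space variable whatever the number of assets. The theorem also gives a test for the sign of the gap.

\begin{corollary}\label{cor:sign}
Let Assumptions \ref{asm:market} and \ref{asm:D} hold.
\begin{enumerate}
\item If $\Gamma<0$, then $V_K<V_{2K}<v(T,x_0)$ for all large $K$.
\item Suppose that $\varphi$ is bounded above by a negative constant near $(q_0,q_0(1+q_0))$, where $q_0=x_0/(1-x_0)$. Then $\Gamma<0$ for all sufficiently small $T$.
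\end{enumerate}
\end{corollary}

Our second theorem identifies the constraints for which the benchmark is always valid.

\begin{theorem}\label{thm:classification}
Let $D\subset\R^p$ be compact and convex with $0\in D$. The following are equivalent:
\begin{enumerate}
\item $D=\conv(\{0\}\cup\{\mathbf e_i:i\in I\})$ for some $I\subset\{1,\dots,p\}$.
\item $v(T,x_0)\le V_K$ for all $K\in\N$ and all $(\Sigma,\tl,T,x_0)$ satisfying Assumption \ref{asm:market}.
\item $\Gamma\ge0$ for all $(\Sigma,\tl,T,x_0)$ satisfying Assumptions \ref{asm:market} and \ref{asm:D}.
\end{enumerate}
\end{theorem}

\section{Comparison to existing literature and our contributions}
\subsection{Related work and discussions}
Without constraints, \eqref{eq:discrete} is solved explicitly in \cite{LiNg}. In continuous time, explicit solutions are known when short sales are forbidden \cite{LZL} and when bankruptcy is forbidden \cite{BJPZ}. Proposition \ref{prop:wide} rests on the gap between the last problem and the unconstrained one. These explicit solutions do not cover bounded sets of proportions. The closest works to ours fall into four groups.
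\begin{enumerate}
\item The cost of trading at discrete times is studied in \cite{Rogers} for the Merton problem, in \cite{BKL} for hedging, and in \cite{ELM} for portfolios of many assets. In these works, the discrete strategies are admissible for the continuous investor, so the gap has a fixed sign. Its leading term is a mean squared tracking error, as in \eqref{eq:phi} when $n=0$. Discrete and continuous trading under dynamic risk limits are compared numerically in \cite{RW}. We are not aware of an earlier first-order formula for the optimal value under a general convex constraint, or of a result like Theorem \ref{thm:classification}.
\item For controlled degenerate diffusions, piecewise constant controls approximate the value at rate $\Delta^{1/6}$ by \cite{Krylov} and at rate $\Delta^{1/4}$ by \cite{JPR}. The latter is the best general rate known to us. These results cover far more general dynamics. For our problem, Theorem \ref{thm:expansion} gives order one with the exact constant. Note also that keeping proportions constant over a period requires continuous trading. Such policies are admissible in \eqref{eq:continuous}, unlike those of \eqref{eq:discrete}.
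\item Rewriting a constrained HJB equation as a conservation law for risk aversion is a known device. We take it from Kilianov\'a and \v Sev\v covi\v c \cite{KS}, who treat bounded risk aversion. In our problem, risk aversion is infinite at the target, where the equation degenerates. We handle this with explicit barriers.
\item The convergence theorems of \cite{LNSZ} and its ranking of optimizers do not depend on the benchmark and are unaffected. What changes is the meaning of the benchmark: the distance of a score from the HJB value is in general not an upper bound for its optimality gap. We do not determine the sign of the gap at the particular starting point $T=1$, $W_0=1$ reported in \cite{LNSZ}.
\end{enumerate}

\subsection{Our contributions}
\begin{enumerate}
\item We obtain the exact first-order gap between discrete and continuous rebalancing for every compact convex constraint satisfying Assumption \ref{asm:D}, together with a policy attaining it. A Taylor expansion of the scheme would require four space derivatives of $v$. Our argument uses three, which we prove to exist.
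\item We characterize the constraint sets for which the HJB value is a lower bound in all markets.
\item We show that the bound fails in each Black--Scholes market of \cite{LNSZ}, with the box used there, for suitable horizons and wealth levels.
\end{enumerate}

\section{Proofs of main theoretical results}\label{sec:proofs}
Assumptions \ref{asm:market} and \ref{asm:D} are in force until the proof of Theorem \ref{thm:classification}.

\subsection{Regularity estimates}
The optimality condition for $\pi(q)$ is $\ip{n(q)}{w-\pi(q)}\le0$ for $w\in D$. Hence
\begin{equation}\label{eq:ell}
\ell(q,w):=g(q)-\ip{\mu}{w}+\frac q2|w|_A^2\ge\frac q2|w-\pi(q)|_A^2,\qquad w\in D.
\end{equation}

\begin{lemma}\label{lem:static}
The following statements hold.
\begin{enumerate}
\item The map $\pi$ is locally Lipschitz and $g'=-a/2$. Almost everywhere, $q|\pi'|_A\le\sqrt a$ and $-2a\le qa'\le0$.
\item One has $a\asymp(1+q)^{-2}$, $g\asymp(1+q)^{-1}$, $m-g\asymp q/(1+q)$ and $g\ge qa/2$. In particular, $g$ is a decreasing bijection from $(0,\infty)$ onto $(0,m)$.
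\item For all $q>0$ and $\theta\in\R$, one has $qg''(q)\le|A\pi(q)-\theta n(q)|^2_{A^{-1}}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

For $x\in(0,1)$, we use the coordinates $s:=x/(1-x)$ and $\zeta:=\log s$. A policy may overshoot the target, so we extend $v$ and $y$ by
\begin{equation}\label{eq:extension}
v(\tau,x):=e^{-|\tl|^2\tau}(x-1)^2,\qquad y(\tau,x):=(1-x)A^{-1}\mu,\qquad x\ge1.
\end{equation}
This extension is the unconstrained solution and serves only as a test function. At $x=1$, $v_{xx}$ denotes the derivative from the right. For $x>0$, set
\[
h(\tau,x,w):=-v_\tau+xv_x\ip{\mu}{w}+\tfrac12x^2v_{xx}|w|_A^2.
\]

\begin{proposition}\label{prop:reg}
The function $v$ has the following properties.
\begin{enumerate}
\item On $[0,T]\times(0,1)$, the functions $v_x,v_{xx},q,q_x$ exist and are continuous, with $-v_x\asymp1-x$, $q\asymp s$ and $q(0,x)=s$. The functions $\log q$ and $v_{xx}$ are uniformly Lipschitz in $\zeta$ and uniformly $3/4$-H\"older in $\tau$. Moreover, $g(q)$ is $C^{1,2}$ for $\tau>0$, and $\Phi$ is bounded.
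\item On $[0,T]\times(0,\infty)$, the function $v$ is $C^1$, $v(0,x)=(1-x)^2$, and
\[
v_{xx}\asymp1,\qquad |v_x|+|v_{x\tau}|\le C|1-x|,\qquad |v_\tau|\le C(1-x)^2.
\]
The function $y$ is uniformly Lipschitz in $x$ and uniformly $3/4$-H\"older in $\tau$. There is $C_0$ such that $|y|\le C_0\min\{x,|1-x|\}$.
\item For $x\in(0,1)$, one has $h=-xv_x\,\ell(q,w)$. For all $x>0$ and $w\in D$,
\begin{equation}\label{eq:coercive}
h(\tau,x,w)\ge c\,|xw-y(\tau,x)|^2.
\end{equation}
\item The solution of \eqref{eq:optimal} stays in $(0,1)$ and is optimal in \eqref{eq:continuous}.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

\subsection{Proofs of main theorems}
We first remove the rare large returns which could make wealth negative. Fix $\eta>0$ with $\eta(C_0+\max_D|w|)\le1/2$, and let $\rho:=\inf\{t:|R_t|=\eta\}$. Then $P(\rho\le t)\le Ce^{-c/t}$ for $t\le T$.

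In the \emph{stopped model}, each $R^{(k)}$ is replaced by the corresponding copy $\bar R^{(k)}$ of $R_{\Delta\wedge\rho}$. Wealth is then positive, and it stays in $(0,1)$ under the policy \eqref{eq:sampled}. In both models, the one-period growth factor has conditional fourth moment at most $1+C\Delta$. Therefore
\begin{equation}\label{eq:moment}
\max_{k\le K}\E[X_k^4]\le C
\end{equation}
for every policy. The two wealth processes agree outside an event of probability at most $CKe^{-c/\Delta}$. By the Cauchy--Schwarz inequality, their losses differ by $O(\Delta^2)$, uniformly over policies. It thus suffices to prove Theorem \ref{thm:expansion} in the stopped model.

For $\tau\in[\Delta,T]$, $x>0$ and $w\in D$, define the one-period error
\[
\cE(\tau,x,w):=\E\big[v\big(\tau-\Delta,x(1+\ip{w}{R_{\Delta\wedge\rho}})\big)\big]-v(\tau,x).
\]
With $\tau_k:=T-k\Delta$, every policy satisfies
\begin{equation}\label{eq:telescope}
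\E[(1-X_K)^2]-v(T,x_0)=\sum_{k=0}^{K-1}\E[\cE(\tau_k,X_k,w_k)].
\end{equation}
We need a global bound for $\cE$ and a local expansion.

\begin{lemma}\label{lem:global}
For all sufficiently small $\Delta$ and all $\tau\in[\Delta,T]$, $x>0$, $w\in D$,
\[
\cE(\tau,x,w)\ge c\Delta|xw-y(\tau,x)|^2-C\Delta^2(1+x^2).
\]
If $x\in(0,1)$ and $xw=y(\tau,x)$, then $|\cE(\tau,x,w)|\le C\Delta^2$.
\end{lemma}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

Call $(\tau,x)\in[0,T]\times(0,1)$ \emph{regular} if $g'$ is differentiable at $q(\tau,x)$ or $z(\tau,x)=0$.

\begin{lemma}\label{lem:local}
Fix a regular point $(\tau,x)$ and $L>0$. As $\Delta\to0$,
\[
\cE(\tau',x',w)\ge\tfrac12\Delta^2\Phi(\tau,x)+o(\Delta^2),
\]
uniformly over $\tau'\in[\Delta,T]$, $x'>0$ and $w\in D$ such that
\[
|\tau'-\tau|\le\Delta,\qquad |x'-x|+|x'w-y(\tau',x')|\le L\sqrt\Delta.
\]
Equality holds if $x'w=y(\tau',x')$.
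\end{lemma}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:expansion}}]
\emph{Step 1: the optimal path is almost always at a regular point.}
The process $G_t:=g(q(T-t,X_t^*))$ is a continuous semimartingale on $[0,T)$, with $\rmd\langle G\rangle_t=\frac14a^3z^2\,\rmd t$. By the occupation times formula \cite[Chapter VI]{RY}, $\int1_{\{G_t\in\mathcal N\}}\,\rmd\langle G\rangle_t=0$ for every Lebesgue null Borel set $\mathcal N$. Take for $\mathcal N$ the image under the Lipschitz map $g$ of the set where $g'$ is not differentiable. Since $a>0$, the point $(T-t,X_t^*)$ is regular $\rmd t\otimes P$-almost everywhere.

\emph{Step 2: good policies follow the optimal path.}
By \eqref{eq:telescope} and Lemma \ref{lem:global}, $V_K\le J_K\le v(T,x_0)+C\Delta$. For each $K$, consider either the policy \eqref{eq:sampled} or a policy with loss at most $V_K+\Delta^2$. Set $d_k:=X_kw_k-y(\tau_k,X_k)$. Then \eqref{eq:moment}, \eqref{eq:telescope} and Lemma \ref{lem:global} give
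\begin{equation}\label{eq:dk}
\sum_k\Delta\,\E[|d_k|^2]\le C\Delta.
\end{equation}
Write $\bar R^{(k)}=U_k+r_k$ with $U_k:=\mu\Delta+\Sigma(B_{(k+1)\Delta}-B_{k\Delta})$. The remainder $r_k$ is independent of $\mathcal F_{k\Delta}$, and $|\E[r_k]|+\E[|r_k|^2]\le C\Delta^2$. We have
\[
X_{k+1}=X_k+\ip{y(\tau_k,X_k)}{U_k}+\ip{d_k}{U_k}+X_k\ip{w_k}{r_k}.
\]
Split the last two terms into conditional means and martingale differences. By \eqref{eq:moment} and \eqref{eq:dk}, their partial sums have second moments at most $C\Delta$. The remaining recursion is the Euler scheme for \eqref{eq:optimal}. The regularity of $y$ and It\^o's isometry therefore give
\[
\E[|X_k-X^*_{k\Delta}|^2]\le C\Delta+C\Delta\sum_{j<k}\E[|X_j-X^*_{j\Delta}|^2].
\]
Put $k(t):=\lfloor t/\Delta\rfloor$. Gr\"onwall's lemma and \eqref{eq:dk} yield
\begin{equation}\label{eq:tight}
\E\int_0^T\big(|X_{k(t)}-X_t^*|+|d_{k(t)}|\big)^2\,\rmd t\le C\Delta.
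\end{equation}

\emph{Step 3: passage to the limit.}
Let
\[
Z_\Delta(t):=\Delta^{-2}\cE(\tau_{k(t)},X_{k(t)},w_{k(t)})-\tfrac12\Phi(T-t,X_t^*).
\]
By \eqref{eq:telescope}, the loss of the policy equals
\[
v(T,x_0)+\Gamma\Delta+\Delta\,\E\int_0^TZ_\Delta(t)\,\rmd t.
\]
By \eqref{eq:tight}, the conditions of Lemma \ref{lem:local} at $(T-t,X_t^*)$ hold outside a set of $\rmd t\otimes P$-measure at most $C/L^2$. Since $L$ is arbitrary, Step 1 implies that $(Z_\Delta)_-\to0$ in measure. These negative parts are bounded by $C(1+X_{k(t)}^2)$, so they are uniformly integrable by \eqref{eq:moment}. Applied to the nearly optimal policies, this gives $V_K\ge v(T,x_0)+\Gamma\Delta+o(\Delta)$.

For the policy \eqref{eq:sampled}, $Z_\Delta$ is uniformly bounded and tends to zero in measure, by the last assertions of the two lemmas. Hence $J_K=v(T,x_0)+\Gamma\Delta+o(\Delta)$. Since $V_K\le J_K$, both claims follow.
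\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sign}}]
Part (i) is immediate from Theorem \ref{thm:expansion}. For (ii), apply Proposition \ref{prop:reg} on the time interval $[0,1]$, so that its bounds are uniform in $T\le1$. The pair $(q,z)$ is continuous and equals $(q_0,q_0(1+q_0))$ at $(0,x_0)$. Thus $\Phi$ is bounded above by a negative constant near $(0,x_0)$. As $T\to0$, the path $(T-t,X_t^*)_{t\le T}$ stays in this neighbourhood with probability tending to one. Since $\Phi$ is bounded, $\limsup_{T\to0}\Gamma/T<0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:classification}}]
Assume (i). A portfolio which starts with proportions $w\in D$ and is not traded has proportions $w_i(1+R_t^i)/(1+\ip{w}{R_t})$. These are non-negative, vanish outside $I$, and sum to at most one. Every discrete policy is therefore admissible in \eqref{eq:continuous}, which gives (ii). Theorem \ref{thm:expansion} shows that (ii) implies (iii).

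Assume (iii). Let $b\in\R^p$ and $\pi\in D$ satisfy $\ip{b}{\pi}=\max_{w\in D}\ip{b}{w}=1$, and write $M=M(\pi)$. We claim that
\begin{equation}\label{eq:tangent}
Mb=0.
\end{equation}
Suppose otherwise. For $\epsilon,\nu,q_0>0$ and a positive definite matrix $H$, consider a market with
\[
A:=bb^\top+\epsilon H,\qquad \mu:=q_0A\pi+\nu b.
\]
Then $m\ge\ip{\mu}{\pi}>0$, $\pi(q_0)=\pi$ and $n(q_0)=\nu b$.

Let $\bar\varphi$ be obtained from \eqref{eq:phi} by replacing $g''(q)$ with $q^{-1}|A\pi(q)-n(q)/\nu|^2_{A^{-1}}$. This function is continuous, and $\varphi\le\bar\varphi$ by Lemma \ref{lem:static}(iii). By Corollary \ref{cor:sign}(ii), we reach a contradiction once $\bar\varphi(q_0,q_0(1+q_0))<0$.

Since $A\pi-b=\epsilon H\pi$ and $A^{-1}\preceq(\epsilon H)^{-1}$, one has $|A\pi-b|^2_{A^{-1}}\le\epsilon|\pi|_H^2$. With $\chi:=\ip{b}{Mb}$, it follows that
\begin{equation}\label{eq:test}
\begin{split}
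\frac{\bar\varphi(q_0,q_0(1+q_0))}{q_0}
&\le\frac\epsilon2(1+q_0)^2|\pi|_A^2|\pi|_H^2+(1+q_0)\ip{A\pi}{MA\pi}\\
&\quad-\frac{\nu^2\chi}{q_0}+\frac12\tr\big((AM)^2\big).
\end{split}
\end{equation}
As $\epsilon\to0$, the right-hand side tends to $\chi(1+q_0+\chi/2-\nu^2/q_0)$. If $\chi>0$, this is negative for $q_0=1$ and large $\nu$. If $\chi<0$, it is negative for $\nu=1$ and large $q_0$.

If $\chi=0$, take $q_0=\nu=1$. The right-hand side of \eqref{eq:test} becomes
\[
\epsilon\big(2|\pi|_H^2+4\ip{Mb}{H\pi}+|Mb|_H^2\big)+O(\epsilon^2).
\]
The non-zero vector $Mb$ is orthogonal to $b$, while $\pi$ is not, so the two are linearly independent. We may therefore choose $H$ with $|\pi|_H=|Mb|_H=1$ and $\ip{Mb}{H\pi}=-9/10$. The bracket then equals $-3/5$. This proves \eqref{eq:tangent}.

In coordinates, \eqref{eq:tangent} reads $\pi_i(b_i-1)=0$ for all $i$. If the entries of $b$ are distinct, this and $\ip{b}{\pi}=1$ force $\pi=\mathbf e_i$ for some $i$. Let $D'\subset D$ be the convex hull of $0$ and of those $\mathbf e_i$ which lie in $D$. By scaling, the support functions of $D$ and $D'$ agree at every vector with distinct entries at which the former is positive. Where it vanishes, they agree trivially. By continuity they agree everywhere, and so $D=D'$.
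\end{proof}

\appendix
\section{Proof of auxiliary results}
\subsection{Proof of auxiliary results in Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:explicit}}]
Let $\pi:=1.5\cdot\one$. Then $\ip{\mu}{\pi}=m=0.228$, $A\pi=b\one$ with $b=0.05415$, and $a:=|\pi|_A^2=0.406125$. Maintaining the proportions $\pi$ continuously has loss
\[
\hat v(\tau,x):=1-2xe^{m\tau}+x^2e^{(2m+a)\tau}.
\]

We first show that this is nearly optimal. Let $\hat h$ be defined as $h$, with $\hat v$ in place of $v$, and set $\hat x:=xe^{(m+a)\tau}\le1.02x$. Then $\hat h(\tau,x,\pi)=0$, and
\[
\hat h(\tau,x,w)=2xe^{m\tau}\sum_i\big((\mu_i+b)\hat x-\mu_i\big)(w_i-\pi_i)+x^2e^{(2m+a)\tau}|w-\pi|_A^2.
\]
For $w\in D$, one has $w_i\le\pi_i$. Moreover, $A\succeq0.0196I_5$, $\mu_i/(\mu_i+b)\ge0.288$ and $\sum_i(\mu_i+b)^2\le0.036$. Completing squares gives
\[
\hat h\ge-\frac1{0.0196}\sum_i\big((\mu_i+b)\hat x-\mu_i\big)_+^2
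\ge-2(x-0.28)_+^2
\ge-2\Big(\frac{0.28}{15}\Big)^2\Big(\frac x{0.28}\Big)^{30},
\]
where the last step is Bernoulli's inequality. On $D$, one has $\ip{\mu}{w}\le m$ and $|w|_A^2\le a$. Hence every continuous policy satisfies, for $t\le\Delta$,
\[
\E[(X_t/0.28)^{30}]\le(5/7)^{30}e^{(30m+435a)/40}\le0.005.
\]
It\^o's formula now yields $v(T,x_0)\ge\hat v(T,x_0)-10^{-7}$.

Next, let $S:=1+\ip{\pi}{R_\Delta}$. We expand its moments in powers of $\Delta$, using $\E[R_\Delta^i]=e^{\mu_i\Delta}-1$ and
\[
\E[R_\Delta^iR_\Delta^j]=e^{(\mu_i+\mu_j+A_{ij})\Delta}-e^{\mu_i\Delta}-e^{\mu_j\Delta}+1.
\]
Since $\sum_i\pi_i\mu_i^2=0.007284$,
\[
\E[S]-e^{m\Delta}\ge(0.007284-m^2e^{m\Delta})\Delta^2/2\ge-0.046\,\Delta^2/2.
\]
The series of $\E[S^2]-e^{(2m+a)\Delta}$ starts at order two, and its coefficient of $\Delta^2/2$ is
\[
2\cdot0.007284+2m^2+4mb+2.25\tr(A^2)-(2m+a)^2<-0.568.
\]
For $k\ge3$, its coefficient of $\Delta^k/k!$ is at most $15\cdot0.036^k+56.25\cdot0.095^k-0.862^k<0$. Therefore
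\[
V_1-\hat v(T,x_0)\le\frac{0.4\cdot0.046-0.04\cdot0.568}{3200}=-1.35\cdot10^{-6}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:wide}}]
Let $Z:=\exp(-\ip{\tl}{B_T}-|\tl|^2T/2)$ and $X^\circ:=1-(1-x_0)e^{-|\tl|^2T}Z$. Every wealth process in \eqref{eq:continuous} satisfies $X_T>0$ and $\E[ZX_T]=x_0=\E[ZX^\circ]$. Thus $X_T-X^\circ$ is orthogonal to $1-X^\circ$ in $L^2$. For every $L$, this gives
\[
v(T,x_0)\ge(1-x_0)^2e^{-|\tl|^2T}+\E[(X^\circ)_-^2].
\]
The last term is positive because $Z$ is unbounded.

In discrete time, consider the unconstrained policy of \cite{LiNg}. It holds the amounts $(1-X_k)\vartheta$, where $\vartheta:=\E[R_\Delta R_\Delta^\top]^{-1}\E[R_\Delta]$. Its loss is $(1-x_0)^2(1-\ip{\vartheta}{\E[R_\Delta]})^K$, which tends to $(1-x_0)^2e^{-|\tl|^2T}$ as $K\to\infty$. Since $\ip{\vartheta}{R_\Delta}$ has no atoms, its wealth is almost surely non-zero at each date, so its proportions are finite.

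Follow this policy until the prescribed proportions first leave $[-L,L]^p$, and hold cash afterwards. The resulting policy is admissible, and its squared error is dominated by $\max_k(1-X_k)^2$. Let $L\to\infty$ by dominated convergence, and then let $K\to\infty$.
\end{proof}

\subsection{Proof of auxiliary results in Section \ref{sec:proofs}}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:static}}]
Adding the optimality conditions at $q$ and $\bar q$ gives
\[
q|\pi(q)-\pi(\bar q)|_A\le|q-\bar q|\,|\pi(\bar q)|_A.
\]
Hence $\pi$ is locally Lipschitz, $q|\pi'|_A\le\sqrt a$ and $|qa'|\le2a$. The function $g$ is a maximum of affine functions with a unique maximizer. It is therefore convex with $g'=-a/2$, and $a'\le0$. This proves (i).

Taking $w=0$ in the optimality condition gives $qa\le\ip{\mu}{\pi}\le|\tl|\sqrt a$. Thus $g\ge qa/2$ and $q^2a\le|\tl|^2$. Since $m>0$, one has $g>0$ and hence $a>0$. By (i), $a$ is non-increasing and $q^2a$ is non-decreasing. Both are bounded, so $a\asymp(1+q)^{-2}$. Integrating $g'=-a/2$ with $g(0+)=m$ and $g(\infty)=0$ completes (ii).

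For (iii), let $\delta$ be so small that $|\delta\theta|\le1$ and $q+\delta>0$. For $w=\pi(q)+d\in D$, one has $\ip{n}{d}\le\delta\theta\ip{n}{d}$. Consequently,
\begin{align*}
\ip{\mu}{w}-\frac{q+\delta}2|w|_A^2
&=g(q)+\delta g'(q)+\ip{n-\delta A\pi}{d}-\frac{q+\delta}2|d|_A^2\\
&\le g(q)+\delta g'(q)+\frac{\delta^2}{2(q+\delta)}|A\pi-\theta n|_{A^{-1}}^2.
\end{align*}
Maximize over $w$ and let $\delta\to0$.
\end{proof}

The next proof uses standard facts about $G_\tau=\alpha G_{\zeta\zeta}+\bar\alpha G_\zeta$ on a rectangle, where $c\le\alpha\le C$, $|\bar\alpha|\le C$ and $\alpha$ is continuous; see \cite[Chapters II and IV]{LSU} and \cite[Chapters IV and VII]{Lieberman}. We write $W^{1,2}_8$ for the Sobolev space with one time derivative and two space derivatives in $L^8$.
\begin{enumerate}[label={\upshape(P\arabic*)}]
\item The Dirichlet problem with data in $W^{1,2}_8$ has a unique solution in $W^{1,2}_8$. Subsolutions in this class satisfy the maximum principle on open subsets.
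\item Bounded solutions satisfy the Krylov--Safonov H\"older estimate, locally and up to any part of the parabolic boundary with Lipschitz data. Its constants do not depend on the modulus of continuity of $\alpha$.
\item On a narrower rectangle with the same time interval, the $W^{1,2}_8$ norm of a solution is bounded in terms of its supremum, the $W^{2,\infty}$ norm of its initial values, and the modulus of continuity of $\alpha$. This norm controls a H\"older norm of $G_\zeta$ and the $3/4$-H\"older norm of $G$ in time.
\item If the coefficients are H\"older continuous, then solutions are $C^{1,2}$ away from the parabolic boundary.
\end{enumerate}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:reg}}]
We construct $q$ first, build a function $v$ from it, and then identify $v$ with \eqref{eq:continuous}. Let $\xi:=\log x$, so that $\partial_\xi=(1+s)\partial_\zeta$. Consider
\begin{equation}\label{eq:qpde}
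q_\tau=\mathcal Q[q]:=-\partial_\xi\big(\partial_\xi g(q)+(1-q)g(q)\big),\qquad q(0,x)=s.
\end{equation}
With $G:=g(q)$ and $\beta:=g+\frac12(1-q)a$, this becomes
\begin{equation}\label{eq:Gpde}
G_\tau=\tfrac12a(q)(1+s)^2G_{\zeta\zeta}+(1+s)\big(\tfrac12s\,a(q)+\beta(q)\big)G_\zeta.
\end{equation}
When $q\asymp s$, Lemma \ref{lem:static}(ii) shows that \eqref{eq:Gpde} is uniformly parabolic with bounded coefficients on the whole $\zeta$-line.

\emph{Step 1: barriers.}
If $q$ is a constant multiple of $s$, then $q_\xi=q(1+s)$. Differentiation gives, almost everywhere,
\[
\mathcal Q[q]=q(1+s)\Big((1+s)\big(a+\tfrac12qa'\big)+g-\tfrac12qa\Big).
\]
By Lemma \ref{lem:static}, there is $\kappa$ such that $0\le\mathcal Q[q]\le\kappa q$ whenever the multiple is at least one. Since $g$ is decreasing, $\overline G:=g(s)$ is a supersolution of \eqref{eq:Gpde} and $\underline G:=g(e^{\kappa\tau}s)$ is a subsolution. Both belong locally to $W^{1,2}_8$.

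\emph{Step 2: bounded intervals.}
Fix $j\in\N$. For a continuous function $F$ on $[0,T]\times\{|\zeta|\le j\}$, set $\hat q:=g^{-1}((F\vee\underline G)\wedge\overline G)$. Solve the linear equation \eqref{eq:Gpde}, with coefficients evaluated at $\hat q$ and with data $\overline G$ on the parabolic boundary. By (P1) and (P2), the map $F\mapsto G$ has relatively compact range in the supremum norm. It is continuous by (P3) and uniqueness. Schauder's theorem provides a fixed point $G$.

On the set $\{G>\overline G\}$, one has $\hat q=s$, so $G-\overline G$ is a subsolution of the linear equation there. By the maximum principle, this set is empty. In the same way, $G\ge\underline G$. Thus $q:=g^{-1}(G)$ solves \eqref{eq:qpde} on the rectangle and satisfies $s\le q\le e^{\kappa\tau}s$.

\emph{Step 3: uniform estimates.}
On a strip $|\zeta-\zeta_0|<3$ inside the rectangle, set
\[
\widetilde G:=e^{|\zeta_0|}(m-G)\ \text{ if }\zeta_0\le0,\qquad \widetilde G:=e^{|\zeta_0|}G\ \text{ if }\zeta_0>0.
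\]
This function solves the same linear equation as $G$. By Lemma \ref{lem:static}, it is bounded and its initial values are bounded in $W^{2,\infty}$, uniformly in $\zeta_0$ and $j$. Moreover,
\[
\Big|\frac{\rmd\widetilde G}{\rmd\log q}\Big|=\tfrac12e^{|\zeta_0|}q\,a(q)\asymp1,
\]
and this derivative is uniformly Lipschitz in $\log q$. Hence $\log q$, as a function of $\widetilde G$, has a uniformly bounded and uniformly Lipschitz derivative.

By (P2), $\widetilde G$ is uniformly H\"older on $|\zeta-\zeta_0|\le2$, and therefore so are the coefficients. We may then apply (P3) on $|\zeta-\zeta_0|\le1$. Letting $j\to\infty$ along a subsequence gives a solution on $[0,T]\times\R$. For this solution, $\partial_\zeta\log q$ is bounded and continuous, and $\log q$ is uniformly $3/4$-H\"older in $\tau$. By (P4), $G$ is $C^{1,2}$ for $\tau>0$.

\emph{Step 4: construction of $v$.}
Let $\Psi:=G_\xi+(1-q)G$. Since $|G_\xi|\le Cqa(1+s)$, the function $\Psi$ is bounded and tends to $m$ as $x\to0$, uniformly in $\tau$. Define
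\[
\psi(\tau,x):=\log2+m\tau-\int_0^x\frac{q(\tau,r)}r\,\rmd r,\qquad v(\tau,x):=\int_x^1e^{\psi(\tau,r)}\,\rmd r.
\]
Integrating $q_\tau=-\Psi_\xi$ in $\xi$ and $\tau$ gives $\psi_\tau=\Psi$. Also, $e^{\psi(0,x)}=2(1-x)$. Consequently,
\[
v(0,x)=(1-x)^2,\qquad -v_x=e^\psi\asymp1-x,\qquad v_{xx}=qe^\psi/x\asymp1.
\]
Furthermore, $\partial_\tau e^\psi=e^\psi\Psi=\partial_x(xe^\psi G)$. Integrating over $(x,1)$ gives the HJB equation
\[
v_\tau=xv_x\,g(q).
\]
This is the identity in (iii). For $x<1$, \eqref{eq:coercive} follows from \eqref{eq:ell}. For $x\ge1$, \eqref{eq:extension} gives $h=e^{-|\tl|^2\tau}|xw-y|_A^2$.

The function $\psi-\log(1-x)$ has the bounded derivatives $\Psi$ in $\tau$ and $(s-q)/(1+s)$ in $\zeta$. Since $\log v_{xx}=\log(q/s)+\psi-\log(1-x)$, this gives the stated regularity of $v_{xx}$. Lemma \ref{lem:static} yields $|\pi|+q|\pi'|\le C/(1+q)$, which together with Step 3 gives the assertions on $y$. Finally,
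\[
|z|\le Cq(1+q),\qquad g''\le a/q,\qquad |M(\pi)|\le C|\pi|,\qquad |n|\le C.
\]
Thus each term of $\varphi(q,z)$ is bounded, and so is $\Phi$.

\emph{Step 5: verification.}
The extended function $v$ is $C^1$, and $v_{xx}$ is bounded and continuous away from $x=1$. For a continuous semimartingale $X$, the measure $\rmd\langle X\rangle$ does not charge $\{X=1\}$. By mollification in $x$, It\^o's formula therefore applies to $v$ along every positive wealth process. For any policy in \eqref{eq:continuous}, it gives
\[
\E[(1-X_\tau)^2]=v(\tau,x)+\E\int_0^\tau h(\tau-t,X_t,w_t)\,\rmd t\ge v(\tau,x).
\]
On $(0,1)$, the coefficient $y$ is Lipschitz with $|y|\le Cx(1-x)$. Hence \eqref{eq:optimal} has a unique solution, which stays in $(0,1)$. Along it, $h=0$. The same holds for every starting point and horizon, so $v$ is the value function \eqref{eq:continuous} and (iv) follows.
\end{proof}

The last two proofs start from the same identity. A portfolio with initial wealth $x$ and proportions $w$ which is not traded has wealth $X_t=x(1+\ip{w}{R_t})$. The amounts it holds in the risky assets are
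\[
\big(xw_i(1+R_t^i)\big)_{i\le p}=X_tw+xM(w)R_t.
\]
Write $\E_t[\,\cdot\,]:=\E[\,\cdot\,1_{\{t<\rho\}}]$. It\^o's formula up to time $\Delta\wedge\rho$ gives
\begin{equation}\label{eq:ito}
\cE(\tau,x,w)=\int_0^\Delta\E_t[I_1+I_2+I_3]\,\rmd t+O\big(\Delta^3(1+x^2)\big),
\end{equation}
where, with derivatives of $v$ evaluated at $(\tau-t,X_t)$,
\begin{gather*}
I_1:=h(\tau-t,X_t,w),\qquad I_2:=x\ip{v_x\mu+X_tv_{xx}Aw}{M(w)R_t},\\
I_3:=\tfrac12x^2v_{xx}|M(w)R_t|_A^2.
\end{gather*}
The remainder accounts for the change of the time argument after $\rho$. We also use
\begin{equation}\label{eq:Rmoments}
\E_t[R_t]=\mu t+O(t^2),\qquad \E_t[R_tR_t^\top]=At+O(t^2),\qquad \E_t[|R_t|^r]=O(t^{r/2}),\quad r\ge1.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:global}}]
Let $\delta:=|xw-y(\tau,x)|$. By \eqref{eq:coercive}, \eqref{eq:Rmoments} and the regularity of $y$, one has for small $t$
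\[
\E_t[I_1]\ge c\delta^2-C(1+x^2)t,\qquad 0\le\E_t[I_3]\le Cx^2t.
\]
In $I_2$, replace $v_x$, $X_t$ and $v_{xx}$ by their values at $t=0$. The resulting term has expectation $O((1+x^2)t)$. So do the errors due to $v_x$ and $X_t$, by Proposition \ref{prop:reg}(ii). Since $|M(w)|\le C|w|$, the error due to $v_{xx}$ is at most
\begin{equation}\label{eq:vxxerror}
Cx^2|w|^2\,\E_t\big[|v_{xx}(\tau-t,X_t)-v_{xx}(\tau,x)|\,|R_t|\big].
\end{equation}

Suppose first that $x|w|\le\frac32C_0|1-x|$. Before $\rho$, one then has
\[
|X_t-x|\le\tfrac32C_0|1-x||R_t|\le\tfrac34|1-x|,\qquad |X_t-x|\le x|w||R_t|\le\tfrac12x.
\]
Thus $X_t$ stays on the same side of $1$ as $x$. If $x<1$, its $\zeta$-coordinate changes by at most $C|R_t|$. The increment of $v_{xx}$ is therefore at most $C(|R_t|+t^{3/4})$, and \eqref{eq:vxxerror} is at most $Cx^2t$.

Otherwise, $|y(\tau,x)|\le\frac23x|w|$, so $x|w|\le3\delta$. Since $v_{xx}$ is bounded, \eqref{eq:vxxerror} is at most $C\delta^2\sqrt t$. For small $\Delta$, this is absorbed by the term $c\delta^2$. The lower bound follows from \eqref{eq:ito}.

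Now let $x<1$ and $\delta=0$, so that the first case applies. Put $q_t:=q(\tau-t,X_t)$. Then $I_1=-X_tv_x\,\mathcal B_t$, where
\begin{equation}\label{eq:bregman}
\mathcal B_t:=g(q_t)-g(q_0)-g'(q_0)(q_t-q_0).
\end{equation}
We have $q^2g''\le qa\le C$ and $|\log(q_t/q_0)|\le C(|R_t|+t^{3/4})\le C$. Hence $\mathcal B_t\le C(|R_t|^2+t)$ and $\E_t[I_1]\le Ct$. Together with the bounds for $I_2$ and $I_3$, this proves the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:local}}]
Apply \eqref{eq:ito} at $(\tau',x',w)$. The symbols $q$, $z$ and $\Lambda:=-xv_x$ denote values at the fixed point $(\tau,x)$, and $\pi,a,n,M$ are evaluated at this $q$. Set
\[
q_t:=q(\tau'-t,X_t),\qquad f_t:=-v_x(\tau'-t,X_t).
\]
By assumption, $w-\pi$, $q_0-q$ and $x'f_0-\Lambda$ are $O(\sqrt\Delta)$. For small $\Delta$, the process $X_t$ stays in a fixed compact subset of $(0,1)$ before $\rho$. There, $q$ and $v_x$ have continuous $x$-derivatives and are $3/4$-H\"older in time. Hence
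\begin{equation}\label{eq:linearize}
q_t-q_0=z\ip{\pi}{R_t}+o(\sqrt\Delta),\qquad f_t=f_0\big(1-q\ip{\pi}{R_t}\big)+o(\sqrt\Delta).
\end{equation}
Here and below, random remainders are taken on $\{t<\rho\}$ and measured in $L^r$, for any finite $r$. They are uniform in $t\le\Delta$ and in the admissible $(\tau',x',w)$.

With $\mathcal B_t$ as in \eqref{eq:bregman}, we have the exact identity
\[
I_1=X_tf_t\Big(\ell(q_0,w)+\tfrac12\big(|w|_A^2-a(q_0)\big)(q_t-q_0)+\mathcal B_t\Big).
\]
The first summand is non-negative and vanishes if $x'w=y(\tau',x')$. In the second, the deterministic factor is $O(\sqrt\Delta)$, while $\E_t[X_tf_t(q_t-q_0)]=o(\sqrt\Delta)$ by \eqref{eq:Rmoments} and \eqref{eq:linearize}. Its contribution is therefore $o(\Delta)$.

For the third summand, write $\mathcal B_t=\int_{q_0}^{q_t}(g'(r)-g'(q_0))\,\rmd r$. Both endpoints lie within $O(\sqrt\Delta+|R_t|)$ of $q$. If $g'$ is differentiable at $q$, then
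\[
\mathcal B_t=\tfrac12g''(q)(q_t-q_0)^2+o(\Delta)
\]
by dominated convergence. If $z=0$, then $\mathcal B_t=O((q_t-q_0)^2)=o(\Delta)$, because $g'$ is locally Lipschitz. In both cases,
\[
\E_t[I_1]\ge\tfrac12\Lambda t\,g''a\,z^2+o(\Delta),
\]
with equality if $x'w=y(\tau',x')$.

Next, $I_2=x'f_t\ip{q_tAw-\mu}{M(w)R_t}$. By \eqref{eq:Rmoments} and \eqref{eq:linearize},
\begin{align*}
\E_t[I_2]&=\Lambda t\big(-\ip{n}{M\mu}+q\ip{n}{MA\pi}+z\ip{A\pi}{MA\pi}\big)+o(\Delta)\\
&=\Lambda t\big(-\ip{n}{Mn}+z\ip{A\pi}{MA\pi}\big)+o(\Delta).
\end{align*}
Finally, $x^2v_{xx}=\Lambda q$ gives
\[
\E_t[I_3]=\tfrac12\Lambda t\,q\tr\big((AM)^2\big)+o(\Delta).
\]
The leading terms add up to $t\,\Phi(\tau,x)$. Integrating over $[0,\Delta]$ completes the proof.
\end{proof}

\end{document}
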